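# Minimax Rates for Outliers Independent of the State

Claude

*Autonomous unpublished manuscript*

## Abstract

In the substitutive outlier (SO) model of robust filtering, outliers are arbitrary but independent of the state. We ask what this independence is worth when the state is measured many times. Without it, a fraction $r$ of outliers leaves a mean squared error of order $r^2$ for every error density of bounded variation. With it, the order depends on the smoothness of that density: it is $r^2$ for normal errors, $r^2/\log^{3/2}(1/r)$ for Laplace errors, and $r^3$ for uniform errors.

We obtain a rate formula for densities with isolated cusps, a Fourier bound valid for all densities, and the joint rate in radius and sample size for densities with kinks. The results carry over to filtering with many sensors.

## 1 Introduction

Since Huber (1964) it has been known that a fraction $r$ of gross errors causes a bias which no amount of data removes. Two nearby parameter values, each equipped with its own outlier law, can produce the same observations. General forms of this argument are given by Donoho and Liu (1988) and Chen, Gao and Ren (2018).

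Ruckdeschel (2010, Section 3.2) solves the minimax filtering problem for one observation on SO-neighborhoods, which go back to Birmiwal and Shen (1993). His solution rests on a condition introduced for technical reasons: the outlier is independent of the state. This condition rules out Huber's argument. So we ask whether the classical error floor survives it when there are many observations.

The floor survives for smooth error densities and drops for rough ones. Theorem 3.2 gives a necessary condition for it to survive, valid for every density. Theorem 3.3 gives the exact order for isolated singularities, and Theorem 3.5 treats finite samples. In particular, for Laplace errors the median does not attain the minimax order in this model.

Another way to weaken the gross error model is to restrict the shape of the outlier law, as in mean-shift contamination (Diakonikolas et al., 2026). Here that law stays arbitrary. The closest work in technique concerns differentially private counting, in particular Bairaktari, Dahl and Larsen (2026) and Harrison and Leeman (2026). Remark 3.4(c) describes the overlap.

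## 2 General setup

### 2.1 Ideal model

The state $X$ is real with $\mathrm EX^4<\infty$. Its density is bounded, and bounded away from zero on some interval $J_0$. The ideal observations are
$$Y_i^{\rm id}=X+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors are i.i.d., independent of $X$, and have a known density $p$.

We write $f_x=f(\cdot-x)$ and $\hat f(\xi)=\int f(y)e^{-2\pi i\xi y}dy$. Huber's clipping function is $H_\sigma(y)=y\min\{1,\sigma/|y|\}$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the ideal model. All statements refer to sufficiently small $r>0$.

### 2.2 Deviations from the ideal model

We observe
$$Y_i^{\rm re}=(1-U_i)Y_i^{\rm id}+U_iY_i^{\rm di},$$
where the $U_i$ are i.i.d. ${\rm Bin}(1,s)$ and independent of $(X,\varepsilon)$. The neighborhood $\mathcal U_n(r)$ allows any $s\le r$ and any joint law of the vector $Y^{\rm di}$, subject to
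$$Y^{\rm di}\ \text{ is independent of }\ (X,\varepsilon,U).\tag{2.1}$$
Taking the infimum over universally measurable $f$, put
$$V_n(r)=\inf_f\sup_{\mathcal U_n(r)}\mathrm E|X-f(Y^{\rm re})|^2,\qquad V(r)=\lim_{n\to\infty}V_n(r).$$
The sequence is nonincreasing. Ruckdeschel's theorem determines $V_1(r)$.

### 2.3 Classical benchmark

Let $p$ have total variation ${\rm TV}(p)<\infty$, so that $\|p-p_\delta\|_1\le\delta\,{\rm TV}(p)$. If the outlier law may depend on $X$, the states in $J_0$ can be paired off at distance $\delta\asymp r$, with identical contaminated laws within each pair. The limiting minimax risk is then of order $r^2$, and a minimum distance estimator attains this order. With finite Fisher information, the finite-sample order is $n^{-1}+r^2$.

## 3 The minimax risk on SO-neighborhoods

### 3.1 Definition of the procedure

An *explanation* is a pair $(x,\nu)$ with $x\in\mathbb R$ and $\nu=\frac sn\sum_{i=1}^n\delta_{z_i}$, where $s\le r$ and $z\in\mathbb R^n$. Its law is $P_{x,\nu}=(1-s)p_x\,dy+\nu$.

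Let $d$ be the Kolmogorov distance. For $t>0$, the function $t\mapsto d(p,p_t)$ is positive, nondecreasing and subadditive, hence $\gtrsim\min(t,1)$. Also $d(P_{x,\nu},p_x)\le r$. So there are $K,c_0>0$ such that two explanations whose laws are at distance $d$ satisfy
$$|x-\tilde x|\le\tfrac K3(r+d)\qquad\text{whenever }r+d\le c_0.\tag{3.1}$$

A minimum distance estimator accepts any explanation that fits the data. Condition (2.1) lets us discard those in which $\nu$ looks tailored to $x$. We formalize this by sets $E_\delta(\nu)$ of *suspicious* states.

**Lemma 3.1.** *Let $0<\gamma\le r$, $B\ge1$, and $\delta_*=C_*r/\sqrt B$ for a constant $C_*$. Suppose that for each $\delta\ge\delta_*$ there are sets $E_\delta(\nu)\subset\mathbb R$, jointly Borel in $(x,s,z)$, such that:*

1. *the Lebesgue measure of $E_\delta(\nu)$ is $\lesssim r/(\delta B)$;*
2. *if $d(P_{x,\nu},P_{\tilde x,\tilde\nu})\le2\gamma$ and $\delta\le|x-\tilde x|\le2\delta$, then $x\in E_\delta(\nu)$ or $\tilde x\in E_\delta(\tilde\nu)$.*

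*Then*
$$V_n(r)\lesssim \frac{r^2}{B}+\frac{r^2}{n\gamma^2}.$$

The following procedure attains the bound. Let $\rho(x,\nu)$ be the largest $\delta\in\{\delta_*,2\delta_*,4\delta_*,\dots\}$ with $\delta\le Kr$ and $x\in E_\delta(\nu)$. If there is none, put $\rho=\delta_*$. Find the least integer $j\ge0$ for which some explanation lies within $2^j\gamma$ of the empirical law $P_n$. Among those explanations choose $(\hat x,\hat\nu)$ with minimal $\rho$, and report $H_{\sqrt n}(\hat x)$.

Taking $B=1$, $\gamma=r$, $C_*>K$ and empty sets gives
$$V_n(r)\lesssim r^2+n^{-1}.\tag{3.2}$$

### 3.2 General error densities

Put $\Lambda(R)=\int_{|\xi|\le R}|\xi|\,|\hat p(\xi)|\,d\xi$.

**Theorem 3.2 (General densities).**

1. *For every density $p$ there is $c>0$ with $V(r)\lesssim r^2/\Lambda(c/r)$.*
2. *If $p$ has bounded variation, then $V(r)\gtrsim r^3$.*
3. *If $p$ has bounded variation and a jump, then $V(r)\asymp r^3$.*

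Thus $V(r)=o(r^2)$ unless $\Lambda$ is bounded. In particular, the classical order is possible only if $p$ has a continuously differentiable version.

### 3.3 Isolated singularities

We measure the strength of a singularity by a continuous function $a:(0,1]\to(0,\infty)$ such that, for some $\theta\in(0,1)$,
$$a(v)\lesssim\max(u/v,v/u)^\theta a(u).\tag{3.3}$$
In particular $u^\theta\lesssim a(u)\lesssim u^{-\theta}$. A kink corresponds to $a\equiv1$, and a cusp $|u|^\alpha$ to $a(u)=u^{\alpha-1}$.

**(C1)** The density $p$ is continuous and is $C^2$ outside a finite, possibly empty, set $\mathcal Z$. At infinity, $|p|+|p'|+|p''|=O(y^{-2})$. For each $z\in\mathcal Z$ there is $\beta_z$ such that, for small $u\ne0$,
$$|p'(z+u)-\beta_z|+|u\,p''(z+u)|\lesssim a(|u|).$$

**(C2)** For some $z\in\mathcal Z$ and all small $u,v>0$ with $1/7\le v/u\le7$,
$$|p'(z+u)-p'(z-v)|\gtrsim a(u).$$

Define
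$$A(r)=1+\int_r^1a(u)^{2/3}\,\frac{du}u.$$

**Theorem 3.3 (Rate formula).** *Under (C1), $V(r)\gtrsim r^2A(r)^{-3/2}$. If in addition (C2) holds or $A$ is bounded, then*
$$V(r)\asymp r^2A(r)^{-3/2}.$$
*In particular, under (C1) and (C2), the classical order persists if and only if $\int_0^1a(u)^{2/3}u^{-1}du<\infty$.*

**Examples.** Without (2.1), every entry below would be $r^2$.

| Error law | Order of $V(r)$ |
|---|---|
| normal, logistic, Cauchy, Gamma with shape $k>2$ | $r^2$ |
| Laplace, triangular, Gamma with $k=2$ | $r^2/\log^{3/2}(1/r)$ |
| Gamma with $1<k<2$ | $r^{4-k}$ |
| density $\propto\exp(-\lvert y\rvert^\alpha)$, $0<\alpha<1$ | $r^{3-\alpha}$ |
| uniform, exponential | $r^3$ |

**Remark 3.4.**

(a) Our lower bounds average over i.i.d. contaminations. All results therefore remain true if the outliers are required to be i.i.d.

(b) Boundedness of $\Lambda$ is not sufficient for the order $r^2$. Let $p$ have compact support, be smooth away from $0$, and equal $p(0)-|u|\log^{-\lambda}(1/|u|)$ near $0$. By Theorem 3.3, $V(r)\asymp r^2$ exactly when $\lambda>3/2$. But $\Lambda$ is bounded for all $\lambda>1$, since the $j$-th dyadic piece of the singularity contributes $O(j^{-\lambda})$ to it.

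(c) Shifting a kink adds approximately a step function to the density, and hiding step functions is the task of private continual counting. The noise in Lemma 6.1 is a bounded, nonnegative relative of the binary tree mechanism (Dwork et al., 2010; Chan, Shi and Song, 2011). Bairaktari, Dahl and Larsen (2026) proved that the *maximal* noise in that problem must have order $\log^{3/2}$.

Our score (6.4) has the architecture of the one in Harrison and Leeman (2026): clipped differences between sibling cells form a martingale, and a telescoping sum controls the clipping. We have no bound on the maximum, only positivity and total mass. The additional ingredients are the use of cell minima to exploit these, clipping heights that vary with the level, and the resulting bound on the measure of suspicious states.

### 3.4 Finitely many observations

**Theorem 3.5 (Kinks).** *Assume (C1) and (C2) with $a\equiv1$. Let $p$ be positive on $\mathcal Z$ and have finite Fisher information. Then, uniformly in $n\ge1$ and small $r$,*
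$$V_n(r)\asymp\frac1n+\frac{r^2}{\log^{3/2}\big(2+\min\{nr^2,\,1/r\}\big)}.$$

This covers Laplace errors. As $r\to0$, the gain over $n^{-1}+r^2$ appears as soon as $nr^2\to\infty$. The median misses it, because very large outliers shift the median by order $r$ whatever the state is.

## 4 Back in the state space model

Let $X_t=F_tX_{t-1}+v_t$ be a scalar Gaussian state process with $v_t\sim\mathcal N(0,Q_t)$, $Q_t>0$. At each time, $n$ sensors observe $X_t$ as in Section 2. The outliers may now depend on the entire past, including past states. We require only that $Y_t^{\rm di}$ and the past are jointly independent of $(v_t,\varepsilon_t,U_t)$.

**Corollary 4.1.** *For each fixed $t\ge1$, Theorems 3.2, 3.3 and 3.5 hold for the minimax MSE in reconstructing $X_t$ from all observations up to time $t$.*

## 5 Conclusion and Outlook

For normal errors, the independence condition changes the limiting risk by at most a constant factor. For kinks it gains a factor $\log^{3/2}(1/r)$, and for sharper singularities a power of $r$.

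We have determined orders, not constants, and only for scalar states. Our procedure is not designed for fast computation. For densities with non-isolated singularities, Theorem 3.2 gives a necessary condition for the order $r^2$, but a characterization remains open.

## 6 Proofs

### Proof to Lemma 3.1

The procedure selects from countably many Borel sets in Euclidean spaces. By the Jankov–von Neumann selection theorem it can be taken universally measurable.

Let $\nu$ be $s$ times the empirical law of $Y^{\rm di}$, and put $e=d(P_n,P_{X,\nu})$. Given $(X,Y^{\rm di})$, the observations are independent with average law $P_{X,\nu}$. Symmetrization and Doob's maximal inequality for Rademacher sums give
$$\mathrm E[e^4\mid X,Y^{\rm di}]\lesssim n^{-2}.$$

If $e\le\gamma$, the true explanation takes part in the minimization, so $\rho(\hat x,\hat\nu)\le\rho(X,\nu)$. By (3.1), $|\hat x-X|\le Kr$. Condition 2 then gives $|\hat x-X|\le2\rho(X,\nu)$. Given $\nu$, the density of $X$ is bounded. Hence condition 1 yields
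$$\mathrm E\rho(X,\nu)^2\lesssim\delta_*^2+\sum_{\delta=2^j\delta_*\le Kr}\delta^2\frac r{\delta B}\lesssim\frac{r^2}B .$$

If $\gamma<e\le c_0/6$, the chosen law is within $3e$ of $P_{X,\nu}$. By (3.1), $|\hat x-X|\lesssim r+e\le2re/\gamma$. This contributes $O(r^2/(n\gamma^2))$.

In both cases the final clipping adds at most $(|X|-\sqrt n)_+$ to the error, and this has second moment at most $\mathrm EX^4/n$. The remaining event has conditional probability $O(n^{-2})$, and on it the loss is at most $2n+2X^2$. These terms contribute $O(1/n)$, which is absorbed because $\gamma\le r$. ∎

### Preliminaries

**For upper bounds.** Take two explanations as in condition 2, with laws $P,\tilde P$, and put $D=\tilde x-x$. Then $|D|\le Kr$ and
$$\tilde\nu-\nu=(1-\tilde s)(p_x-p_{\tilde x})+(\tilde s-s)p_x+(\tilde P-P).\tag{6.1}$$

**For lower bounds.** Let $q\ge0$ be a random function, independent of $X$, with $\int q\le r$. Take $s=r$. Given $q$, draw the outliers i.i.d. with density part $(1-r)q/r$ and the remaining mass at $0$. The observations are then conditionally i.i.d. with density part $(1-r)(p_X+q)$ and an atom at $0$. Their law depends only on $p_X+q$.

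If $J\subset J_0$ is an interval, the risk of any procedure is at least a constant times $|J|$ times its risk for $X$ uniform on $J$.

### Proof to Theorem 3.2

**(1)** Let $R=1/(2\pi Kr)$, and let $k\ge0$ be the Fejér kernel with $\hat k(\xi)=(1-|\xi|/R)_+$. Put
$$B=\int|\xi||\hat p|\hat k\,d\xi\ \ge\ \Lambda(R/2)/2.$$
By (3.2) we may assume $B\ge1$. Splitting at $|\xi|=\sqrt B$ gives $\int|\hat p|\hat k\le3\sqrt B$. Let $\delta\ge\delta_*=6r/\sqrt B$, so that $r\int|\hat p|\hat k\le\delta B/2$.

Define
$$\Delta=[(1-\tilde s)(p-p_D)+(\tilde s-s)p]*k.$$
Then $|\hat\Delta|\le v:=(4\pi\delta|\xi|+r)|\hat p|\hat k$, and $\|v\|_1\le14\delta B$.

Let $T$ be the Fourier multiplier with symbol $-i\,{\rm sgn}(\xi)\overline{\hat p}/|\hat p|$ on $\{|\xi|\le R,\ \hat p\ne0\}$, and symbol zero elsewhere. It is a contraction on $L^2$. Since $2\pi R|D|\le1$, taking real parts gives
$$|T\Delta(0)|\ge\tfrac12\int|\sin(2\pi\xi D)||\hat p|\hat k\,d\xi-\tfrac12\delta B\ge\delta B.$$

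Put $L=400\delta B$ and $F=1-e^{-\Delta/L}$. We expand the exponential, as in the Wiener–Lévy theorem. This gives
$$|\hat F|\le u:=\sum_{j\ge1}\frac{(v/L)^{*j}}{j!},\qquad\|u\|_1\le1,\qquad |TF(0)|\ge\frac1{400}-\Big(\frac{14}{400}\Big)^2\ge\frac1{800}.$$
The function $u$ does not depend on the two explanations.

Now let $g=1-e^{-(\nu*k)/L}$. Positivity of $\nu$ gives $0\le g\le1$ and
$$\|g\|_2^2\le\|g\|_1\le r/L.$$
With $e_\xi(y)=e^{2\pi i\xi y}$, define
$$S(x,\nu)=\sup_{|t|\le Kr}|Tg(x+t)|+\int u(\xi)\,|T(ge_\xi)(x)|\,d\xi .$$
The supremum is at most $|Tg(x)|+\int_{|t|\le Kr}|(Tg)'(x+t)|dt$, and $\|(Tg)'\|_2\le2\pi R\|g\|_2$. Minkowski's inequality therefore gives $\|S(\cdot,\nu)\|_2\le4\|g\|_2$. So $E_\delta(\nu)=\{x:S(x,\nu)\ge1/3200\}$ satisfies condition 1 of Lemma 3.1.

For condition 2, put $h=(\tilde P-P)*k$ and define $\tilde g$ from $\tilde\nu$. By (6.1),
$$g+F_x-gF_x-\tilde g=(1-\tilde g)(1-e^{h/L}).$$
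We have $\|h\|_\infty\le2\gamma\|k'\|_1$ and $\|h\|_1\le2$. Also $\|Tf\|_\infty\le\sqrt{2R}\|f\|_2$. So we can choose $\gamma=\gamma(r)>0$, independent of $n$ and of $\delta\ge\delta_*$, such that $T$ of the right side is bounded by $1/1600$. Then
$$|Tg(x)|+|T(gF_x)(x)|+|T\tilde g(x)|\ge1/1600.$$
By Fourier inversion of $F$, the first two terms sum to at most $S(x,\nu)$. The third is at most $S(\tilde x,\tilde\nu)$. This proves condition 2. Apply Lemma 3.1 and let $n\to\infty$.

**(2)** Take the right-continuous version of $p$ and a closed interval $J\subset J_0$ of length $\delta=r/{\rm TV}(p)$. Let $G=\inf_{x\in J}p_x$. For $x\in J$,
$$\int(p_x-G)\le\int|dp|(y-J)\,dy=r.$$
Use $q=p_{X_1}-G$, where $X_1$ is uniform on $J$. The function $p_X+q$ is symmetric in $(X,X_1)$. For $X$ uniform on $J$, the risk is thus at least $\mathrm E(X-X_1)^2/4=\delta^2/24$. Hence $V(r)\gtrsim\delta^3$.

**(3)** Let $z$ be a jump point, and let $k$ be the Fejér kernel of bandwidth $R$. As $R\to\infty$, $R^{-1}(dp*k)(z)$ tends to the jump height by dominated convergence. Since $|dp*k|\le2\pi\Lambda(R)$, we get $\Lambda(R)\gtrsim R$ for large $R$. Now use (1) and (2). ∎

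### Proof to Theorem 3.3: upper bound

If $A$ is bounded, use (3.2). Otherwise assume (C2), and translate so that it holds at $z=0$.

*The tree.* Fix a large integer $b\ge18$, to be specified below. Put $\ell_j=b^{-j}$ and $a_j=a(\ell_j)$. Fix $j_0\ge1$ so that the local bounds in (C1) and (C2) hold up to distance $b\ell_{j_0}$. Let $j_1\ge j_0$ satisfy $\ell_{j_1}\ge bKr$. Sums over $j$ run from $j_0$ to $j_1$. Put
$$A_*=\sum_ja_j^{2/3},\qquad \gamma=r\min\Big\{1,\ \ell_{j_1}\Big/\sum_ja_j^{-1/3}\Big\}.\tag{6.2}$$
We show that if $A_*\ge1$, Lemma 3.1 applies with this $\gamma$ and $B=A_*^{3/2}$.

For $\tau$ uniform on $[0,1]$, the cells of level $j$ are the intervals $\tau+\ell_j[i,i+1)$, $i\in\mathbb Z$. For a cell $I$, let $\mu_I$ be the minimum of $\nu(I')/|I'|$ over the cells $I'\subset I$ of level $j_1$. If $I$ has children $I^1,\dots,I^b$ from left to right, put
$$G_I=(\mu_{I^5}-\mu_{I^1})-(\mu_{I^b}-\mu_{I^{b-4}}).$$
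For the cell $I$ of level $j-1$ containing $x$, write $G_j(x,\nu)=G_I$. Let $e_j(x)$ equal $1$ on $I^3$, $-1$ on $I^{b-2}$, and $0$ on the other children.

Since $\mu_I=\min_i\mu_{I^i}$, we have $|G_I|\le\sum_i(\mu_{I^i}-\mu_I)$. Integrate this and telescope over the levels. Because all $\mu_I$ are nonnegative,
$$\int\sum_j|G_j(x,\nu)|\,dx\le b\,\nu(\mathbb R)\le br.\tag{6.3}$$

*Condition 1.* Put $\sigma_j=\delta A_*^{1/2}a_j^{2/3}$, so that $\sigma_j\ge\delta a_j$. Define
$$M(x,\nu)=\sum_je_j(x)\,a_j^{-1/3}H_{\sigma_j}\big(G_j(x,\nu)\big).\tag{6.4}$$
On each cell of level $j-1$, the $j$-th term has integral zero and all earlier terms are constant. So the terms are orthogonal in $L^2(dx)$. From $H_\sigma(G)^2\le\sigma|G|$ and (6.3),
$$\int M^2dx\le\delta A_*^{1/2}br.$$
Let
$$S(x,\nu)=\mathrm E_\tau\Big[|M|+A_*^{-1/2}\sum_j|G_j|\Big],\qquad E_\delta(\nu)=\{x:S(x,\nu)\ge c_2\delta A_*\},$$
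with $c_2>0$ chosen below. The inequalities of Jensen, Chebyshev and Markov bound the measure of $E_\delta(\nu)$ by a constant times
$$\frac{\delta A_*^{1/2}r}{(\delta A_*)^2}+\frac{A_*^{-1/2}r}{\delta A_*}=\frac{2r}{\delta B}.$$

*Condition 2.* Suppose $e_j(x)\ne0$, and let $I^i$ be one of the four children entering $G_j$. When $\nu$ is replaced by $\tilde\nu$, the change in $\mu_{I^i}$ lies between the extreme values of $(\tilde\nu-\nu)(I')/|I'|$ over the finest cells $I'\subset I^i$. By (6.1), (C1), and the mean and intermediate value theorems, this change equals
$$(1-\tilde s)D\,p'(u_i)+(\tilde s-s)p(0)+O\big(r\ell_j(1+a_j)+\gamma/\ell_{j_1}\big)$$
for some $u_i$ within $|D|\le\ell_j/2$ of $I^i-x$. The term with $p(0)$ cancels in $G_j$.

For the pair of children surrounding $x$, the points $u_i$ have opposite signs and moduli in $[\ell_j/2,7\ell_j/2]$. By (C2) and (3.3), their values of $p'$ differ by at least $ca_j$. By continuity, the sign of this difference is always the same.

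For the other pair, the points have equal signs and moduli in $[(b-9)\ell_j,b\ell_j]$. By the bound on $p''$, their values of $p'$ differ by at most $Cb^{\theta-1}a_j$. Here $c$ and $C$ do not depend on $b$, and we fix $b$ with $Cb^{\theta-1}\le c/2$.

Thus there are a constant $c_1\in(0,1/2]$ and a sign $\varsigma$, independent of $j$, with
$$e_j\big(G_j(x,\tilde\nu)-G_j(x,\nu)\big)=\varsigma t_j+O\big(r\ell_j(1+a_j)+\gamma/\ell_{j_1}\big),\qquad t_j\ge c_1\delta a_j.$$
By (3.3) and (6.2), the remainders, weighted by $a_j^{-1/3}$, sum to $O(r)$.

The function $H_\sigma$ is 1-Lipschitz. For $0\le t_0\le\min(t,\sigma/2)$ it satisfies
$$\pm\big(H_\sigma(G\pm t)-H_\sigma(G)\big)\ge t_0(1-2|G|/\sigma).$$
Apply this with $t_0=c_1\delta a_j$. Whenever $x$ and $\tilde x$ share a cell of level $j_1$, we obtain
$$c_1\delta\sum_je_j(x)^2a_j^{2/3}\le|M(x,\nu)|+|M(\tilde x,\tilde\nu)|+A_*^{-1/2}\sum_j|G_j(x,\nu)|+O(r).$$
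The two points fail to share such a cell with probability at most $|D|/\ell_{j_1}\le1/b$. Also $\mathrm E_\tau e_j^2=2/b$. Averaging over $\tau$ gives
$$c_1\delta A_*/b\le S(x,\nu)+S(\tilde x,\tilde\nu)+O(r).$$
For $\delta\ge C_*rA_*^{-3/4}$ we have $\delta A_*\ge C_*r$. With $C_*$ large, the remainder is at most half the left side. Condition 2 follows with $c_2=c_1/(4b)$.

Finally, take $j_1$ maximal. Since $A$ is unbounded, (3.3) gives $A_*\asymp A(r)$ and $A_*\ge1$ for small $r$. Let $n\to\infty$ in Lemma 3.1. ∎

### Proof to Theorem 3.3: lower bound

We hide the coarse part of $p_X$ under random noise and its fine part among decoys.

**Lemma 6.1.** *Let $\varphi=\sum_i\varphi_i$, where $\varphi_i\in C^2$ vanishes outside an interval of length $\lambda_i$ and $|\varphi_i''|\le\alpha_i/\lambda_i$. Let $J$ be an interval of length $m$, and assume*
$$\Theta=\sum_i\big(\alpha_i(m+\lambda_i)\big)^{2/3}<\infty.$$
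*For each $\delta>0$ there is a random function $W\ge0$ with $\int W\le C\delta\Theta^{3/2}$, $C$ absolute, and the following property. For $x,\tilde x\in J$ with $|x-\tilde x|\le3\delta$, two copies of $W$ can be coupled so that $\varphi_x+W=\varphi_{\tilde x}+\tilde W$ a.e. with probability at least $3/4$.*

*Proof.* Cover $J+{\rm supp}\,\varphi_i$ by consecutive intervals of length $\lambda_i$, with total length at most $m+2\lambda_i$. On these use the Haar system with sup-norm one. Generation $0$ consists of the indicators. Generation $k\ge1$ consists of the Haar functions with supports of length $2^{1-k}\lambda_i$. Put
$$W=\sum_i\sigma_i\sum_{k\ge0}2^{-k/4}\sum_{h\text{ in generation }k}(|h|+\zeta_{i,h}h),\qquad \sigma_i=\frac{C_1\delta\,\Theta^{1/2}\alpha_i^{2/3}}{(m+\lambda_i)^{1/3}},$$
where the $\zeta_{i,h}$ are i.i.d. with density $\cos^2(\pi t/2)$ on $[-1,1]$. Then $W\ge0$, and
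$$\int W\lesssim\sum_i\sigma_i(m+\lambda_i)=C_1\delta\Theta^{3/2}.$$

The difference $(\varphi_i)_x-(\varphi_i)_{\tilde x}$ is bounded by $3\alpha_i\delta$ and has Lipschitz constant at most $3\alpha_i\delta/\lambda_i$. It is supported on two intervals of length $\lambda_i$. In generation $k$ it therefore has $O(2^k)$ nonzero Haar coefficients, each of size $O(2^{-k}\alpha_i\delta)$. Adding $\varphi_x-\varphi_{\tilde x}$ to $W$ amounts to shifting $\zeta$ by a vector $t$ with
$$\|t\|_2^2\lesssim\sum_i\frac{\alpha_i^2\delta^2}{\sigma_i^2}\sum_k2^{-k/2}\lesssim C_1^{-2}.$$
The density of $\zeta_{i,h}$ has Fisher information $\pi^2$, and squared Hellinger distance is subadditive over products. So the laws of $\zeta$ and $\zeta+t$ have total variation distance at most $\pi\|t\|_2/2$. This is at most $1/4$ for a large absolute $C_1$. A maximal coupling finishes the proof. ∎

**Lemma 6.2.** *Assume (C1), and fix a sufficiently small $u_0>0$. For each $\eta=2^{-j}u_0$, $j\ge0$, we can write $p=\varphi+\psi$ such that:*

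- *$0\le\psi\lesssim\eta\,a(\eta)$, and $\psi$ vanishes outside the $\eta$-neighborhood of $\mathcal Z$;*
- *$\varphi$ is as in Lemma 6.1, with $\Theta\lesssim1$ whenever $m\le A(\eta)^{-3/2}$.*

*If $a\equiv1$, then $\psi$ is Lipschitz uniformly in $\eta$.*

*Proof.* Let $\chi$ be smooth with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$, and put $u_i=2^{-i}u_0$. Near $z\in\mathcal Z$ set $f(u)=p(z+u)-p(z)-\beta_zu$. By (C1) and (3.3),
$$|f^{(k)}(u)|\lesssim|u|^{1-k}a(|u|),\qquad k=0,1,2.$$
Decompose
$$f\chi(\cdot/u_0)=\sum_{i<j}f\,\big[\chi(\cdot/u_i)-\chi(\cdot/u_{i+1})\big]-C\eta a(\eta)\chi(\cdot/\eta)+\big[f+C\eta a(\eta)\big]\chi(\cdot/\eta).$$
For large $C$ the last term is nonnegative. Translate it back to $z$ and sum over $\mathcal Z$. The result is $\psi$, and it has the stated properties.

The other terms are bumps with $\lambda_i=2u_i$ and $\alpha_i\lesssim a(u_i)$, $0\le i\le j$. Their contribution to $\Theta$ is at most a constant times
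$$\sum_{i\le j}\big(u_ia(u_i)\big)^{2/3}+m^{2/3}\sum_{i\le j}a(u_i)^{2/3}\lesssim1+m^{2/3}A(\eta)\lesssim1.$$

What remains of $p$ is $C^2$ on $\mathbb R$ and has the decay in (C1). A smooth partition of unity by integer translates splits it into bumps with $\lambda_i=2$ and $\alpha_i\lesssim(1+i^2)^{-1}$, $i\in\mathbb Z$. These contribute $O(1)$. ∎

Now take $\eta=\delta\in(cr/2,cr]$ in Lemma 6.2, with $c$ small. Let $J\subset J_0$ have length $m=\min(1,|J_0|)A(\delta)^{-3/2}$. By (3.3), $m\gtrsim\delta^\theta$, so $l=\lceil m/\delta\rceil\to\infty$ as $r\to0$. Let $X_1,\dots,X_l$ be independent and uniform on $J$. With $W$ from Lemma 6.1, independent of them, put
$$q=W+\sum_{i=1}^l\psi_{X_i}.$$
Since $a(\delta)^{2/3}\lesssim A(\delta)$, we have $\int q\lesssim\delta+m\delta a(\delta)\lesssim\delta$. So $\int q\le r$ for small $c$.

Let $X=X_0$ be uniform on $J$. Then
$$p_X+q=\varphi_X+W+\sum_{i=0}^l\psi_{X_i}.$$
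Reveal the unordered set $\{X_0,\dots,X_l\}$ to the statistician. Given this set, the last sum is known, $X$ is uniform on the set, and $W$ is independent of $X$.

Consider two points of the set at a distance in $[\delta,3\delta]$. By Lemma 6.1, their data laws have total variation distance at most $1/4$. By the two-point inequality, their conditional risks sum to at least $3\delta^2/8$.

Place $\lfloor m/(3\delta)\rfloor$ disjoint blocks of length $3\delta$ in $J$. A block contains such a pair if both of its outer thirds are occupied. The probability of this tends to $(1-e^{-1})^2$. So the expected number of disjoint pairs is $\gtrsim l+1$, and the risk for uniform $X$ is $\gtrsim\delta^2$. Therefore, for every $n$,
$$V_n(r)\gtrsim m\delta^2\asymp r^2A(r)^{-3/2}.\qquad∎$$

### Proof to Theorem 3.5

Put $N=nr^2$.

*Upper bound.* If $\min(N,1/r)$ is bounded, use (3.2). Otherwise take $j_1$ in (6.2) maximal subject to $\ell_{j_1}\ge\max(bKr,N^{-1/4})$. Then $A_*\asymp\log\min(N,1/r)$ and $\gamma=r\ell_{j_1}/A_*$. Lemma 3.1 gives
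$$V_n(r)\lesssim r^2A_*^{-3/2}+r^2A_*^2N^{-1/2}\lesssim r^2A_*^{-3/2}.$$

*Lower bound.* Finite Fisher information makes the squared Hellinger distance between $p$ and $p_t$ of order $O(t^2)$. In the ideal model, compare the states $x$ and $x+c/\sqrt n$ and integrate over $J_0$. This gives $V_n(r)\gtrsim1/n$. If $N\ge1/r$, the second term follows from $V_n\ge V$ and Theorem 3.3.

Let $N<1/r$ and $\delta=cr$. In Lemma 6.2, take the largest admissible $\eta\le1/N$, so that $A(\eta)\asymp\log(2+N)$. Let $J\subset J_0$ have length $m=\min(1,|J_0|)A(\eta)^{-3/2}$, which exceeds $2\delta$ for small $r$. Use $q=W$, which has mass at most $r$ for small $c$.

For $x$ and $\tilde x=x+\delta$ in $J$, apply the coupling of Lemma 6.1. When it succeeds, $\int W=\int\tilde W$. The two laws of a single observation then have equal atoms, and their densities differ by $(1-r)(\psi_x-\psi_{\tilde x})$.

This difference is $O(\delta)$ and is supported on a set of measure $O(\eta)$. On that set $p_x\gtrsim1$, because $p>0$ on $\mathcal Z$ and $u_0$ is small. The squared Hellinger distance is therefore $\lesssim\delta^2\eta\le c^2/n$.

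For small $c$, the two laws of the whole sample thus have total variation distance at most $1/4+1/4$. Integrating the two-point inequality over $x$ gives
$$V_n(r)\gtrsim m\delta^2\asymp r^2/\log^{3/2}(2+N).\qquad∎$$

### Proof to Corollary 4.1

For the upper bounds, use only the observations at time $t$. The proof of Lemma 3.1 uses independence of state and outliers only to bound the conditional density of the state. Given $Y_t^{\rm di}$, the density of $X_t$ is at most $(2\pi Q_t)^{-1/2}$.

For the lower bounds, reveal the entire past, and translate the outliers constructed above by $F_tX_{t-1}$. What remains is the problem of Section 2 with state $v_t$. ∎
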